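# Exact Decision Robustness for All Feature Subsets in Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The expected same-decision probability (E-SDP) of a feature subset is the chance that a classifier restricted to it agrees with the classifier that sees all $n$ features. Choi, Darwiche and Van den Broeck compute it in time linear in a sentential decision diagram (SDD) constrained for that subset. Such an SDD generically has at least $2^n$ nodes, so searching all subsets takes at least $4^n$ steps. We obtain linear time on an exponentially more succinct class of circuits. We then evaluate all subsets of binary features together, on an unconstrained circuit, in time $3^n$ up to polynomial factors. All subsets of size at most $0.227n$ take time $2^n$, the cost of one earlier query. For networks of bounded treewidth, we lower the base further at every budget. For general circuits, lowering it at any budget would beat exhaustive search for CNF satisfiability with unbounded clause width.

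## 1 Introduction

A classifier whose inputs are laboratory tests or sensor readings can rarely afford all of them. The classical remedy is to observe the features with the highest value of information [Krause and Guestrin, 2009]. The same-decision probability (SDP) asks instead whether further observations could overturn a threshold-based decision [Choi *et al.*, 2012; Chen *et al.*, 2014]. Chen *et al.* [2015] used its expectation, the E-SDP, to select features in Naive Bayes networks.

Choi *et al.* [2017] extended this criterion to general networks, building on Oztok *et al.* [2016]. Their main result (Propositions 1 and 2) computes the E-SDP of a subset $\mathbf Y$ of the features $\mathbf F$ in time linear in an SDD that is both $\mathbf Y$-constrained and $\mathbf F$-constrained. Their selection algorithm, FS-SDD, restructures and traverses this SDD once per candidate subset.

Choi and Van den Broeck [2018] added branch-and-bound search for a variant with an adjustable threshold, using the same subroutine. Kiesel *et al.* [2022] and Wang *et al.* [2024] studied the circuit properties behind such two-level queries. The latter compute the SDP in linear time on smooth, decomposable circuits that are deterministic, $\mathbf F$-deterministic and $\mathbf F$-first. To our knowledge, the worst-case cost of exact selection in general networks has not been improved.

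Our first contribution is a linear-time algorithm that needs no ordering of the variables and needs determinism only above the decision variable (Theorem 1).

Our second contribution removes the constraints and evaluates every affordable subset in one computation (Theorem 2). For bounded treewidth, we gain another exponential factor (Theorem 3). With a budget of $0.227n$ features, the entire selection problem is then solved exponentially faster than a generic constrained SDD can be read. The table gives the running times, with rounded bases and without polynomial factors.

| Features affordable | FS-SDD, generic parameters | Any circuit | Bounded treewidth |
|---|---|---|---|
| $0.227n$ | $3.42^n$ | $2^n$ | $(2-\varepsilon)^n$ |
| $n/3$ | $3.78^n$ | $(2.381\ldots)^n$ | $(2.381\ldots-\varepsilon)^n$ |
| up to $n$ | $4^n$ | $3^n$ | $(3-\varepsilon)^n$ |

Our third contribution shows that the bases for general circuits are optimal at every budget, unless CNF-SAT with unbounded clause width has a faster algorithm (Theorem 4). All our algorithms are exact, deterministic and unconditional.

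## 2 Same-Decision Feature Selection

Bold capitals denote sets of variables, and bold lower-case letters denote their instantiations. We write $|\mathbf y|$ for the number of variables that $\mathbf y$ sets, and $\top$ for the empty instantiation. The notation $O^*$ hides factors polynomial in the input length. Logarithms are to base 2.

### 2.1 Motivation and Intuition

Suppose that a diagnosis $d$ holds when the majority of three independent fair tests is positive, and that we act when its probability reaches $0.6$. After observing $\mathbf y$, we act iff $\Pr(d\,\mathbf y)-0.6\Pr(\mathbf y)\ge0$. This quantity is $-0.1$ before any test and $0.075$ after a positive first test. It must therefore be $-0.175$ after a negative first test, and no inference is needed to see this.

Evaluating subsets separately ignores such relations. Using them leaves constant work for each of the $3^n$ possible observations. To go faster still, we must score subsets without visiting their observations one at a time.

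### 2.2 Problem Statement

Fix a value $d$ of the decision variable $D$, a threshold $T$, and a set $\mathbf F$ of $n$ features with $D\notin\mathbf F$. Let $\mathbf e$ be evidence of positive probability on other variables, and let $P=\Pr(\cdot\mid\mathbf e)$. All parameters are rational. Features take the values $\pm1$, except in Section 4, where any finite domains are allowed.

For an instantiation $\mathbf y$ of some of the features, define
$$g(\mathbf y)=P(d\,\mathbf y)-T\,P(\mathbf y).$$
The *decision* $\sigma(\mathbf y)$ is $+1$ if $g(\mathbf y)\ge0$, and $-1$ otherwise.

**Definition 1.** *The E-SDP of $\mathbf Y\subseteq\mathbf F$ is*
$$\mathrm{SDP}(\mathbf Y)=\sum_{\mathbf f}[\sigma(\mathbf f)=\sigma(\mathbf f_{\mathbf Y})]\,P(\mathbf f),$$
*where $\mathbf f_{\mathbf Y}$ is the restriction of $\mathbf f$ to $\mathbf Y$.*

This is $\mathrm{SDP}_{d,T}(\mathbf F\setminus\mathbf Y\mid\mathbf Y,\mathbf e)$ in the notation of Choi *et al.* [2017]. Given positive feature costs and a budget, *feature selection* asks for an affordable subset of maximum E-SDP, together with that value.

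Let $h(\mathbf y)=\sum_{\mathbf f}\sigma(\mathbf f)P(\mathbf f)$, where the sum is over the $\mathbf f$ that extend $\mathbf y$. Then
$$\mathrm{SDP}(\mathbf Y)=\frac12+\frac12\sum_{\mathbf y}\sigma(\mathbf y)\,h(\mathbf y).\tag{1}$$
For $\varphi\in\{g,h\}$ and any feature $F$ not set by $\mathbf y$,
$$\varphi(\mathbf y,F{=}{-1})=\varphi(\mathbf y)-\varphi(\mathbf y,F{=}{+1}).\tag{2}$$
We write $\mathbf Y^+$ for the instantiation that sets all of $\mathbf Y$ to $+1$.

For $0<\kappa\le1$, define
$$\beta(\kappa)=\min_{0<\lambda\le1}\lambda^{-\kappa}(1+2\lambda)=\begin{cases}(2/\kappa)^{\kappa}(1-\kappa)^{\kappa-1}&\text{if }\kappa\le2/3,\\ 3&\text{otherwise.}\end{cases}$$
The number of instantiations that set at most $\kappa n$ features is at most $\beta(\kappa)^n$, and this is tight up to a polynomial factor. We have $\beta(0.227)<2$ and $\beta(1/4)>2.08$.

## 3 Tractable Circuit Representations

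A *circuit* is a rooted DAG of sum and product nodes with nonnegative edge weights. Each leaf is a nonnegative function of one variable. The *scope* of a node is the set of variables below it. We require the children of a sum to have equal scopes (smoothness) and the children of a product to have disjoint scopes (decomposability). The size $|S|$ of a circuit $S$ is its number of edges.

For a node $\alpha$, let $\alpha(\mathbf z)$ be its value at $\mathbf z$, summed over the variables of its scope that $\mathbf z$ leaves unset. One bottom-up pass computes $\alpha(\mathbf z)$ for every node, even if some weights are negative. We consider circuits that represent the joint distribution of $D$, the features, the evidence variables and possibly others. After zeroing the leaf values that contradict $\mathbf e$ and rescaling, such a circuit computes $P$.

**Constrained SDDs.** A normalized SDD with literal weights is a circuit of this kind. It is *$\mathbf Z$-constrained* if some node on the right-most path of its vtree has exactly the variables $\mathbf Z$ outside it. The sums above that node branch on mutually exclusive sentences over $\mathbf Z$.

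This constraint is expensive. In the encodings of Choi *et al.* [2017], feature literals have weight one. Each $\mathbf f$ therefore leads to a node of an $\mathbf F$-constrained SDD whose weighted model count is $\Pr(\mathbf f)$. For $\mathbf f\ne\mathbf f'$, the difference $\Pr(\mathbf f)-\Pr(\mathbf f')$ is a nonzero polynomial in the network parameters, since some choice of parameters makes $\mathbf f$ certain. Hence, for every network structure and all parameters outside a set of measure zero, *an $\mathbf F$-constrained SDD has at least $2^n$ nodes*.

## 4 Computing the Expected SDP with Signed Circuits

We impose marginal determinism node by node, as Wang and Kwiatkowska [2023] do, and only on ancestors of $D$.

**Definition 2.** *Let $\mathbf Z\subseteq\mathbf F$. A circuit is* $\mathbf Z$-resolved *if every sum node whose scope contains $D$ and meets $\mathbf Z$ has, for each $\mathbf z$, at most one child $\alpha$ with $\alpha(\mathbf z)\neq0$.*

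Every $\mathbf Z$-constrained SDD is $\mathbf Z$-resolved. So is every circuit that is $\mathbf Z$-deterministic in the sense of Wang *et al.* [2024].

Call an edge a *$\mathbf Z$-exit* if the parent's scope meets $\mathbf Z$, while the child's scope contains $D$ and misses $\mathbf Z$. For $\mathbf Z=\emptyset$, the only exit is an added edge of weight one into the root. To *sign the circuit for $\mathbf Z$*, negate the weight of each $\mathbf Z$-exit whose child $\alpha$ has $\alpha(d)<T\alpha(\top)$ in the original circuit.

**Algorithm 1** (E-SDP of one subset $\mathbf Y$)

1. Compute $\alpha(d)$ and $\alpha(\top)$ for all nodes $\alpha$.
2. Sign the circuit for $\mathbf Y$ and for $\mathbf F$. An edge may be negated twice.
3. Compute the sum $Q$ of the signed circuit over all instantiations, and return $(1+Q)/2$.

**Lemma 1.** *Suppose that $S$ is resolved for each of $\mathbf Z_1,\dots,\mathbf Z_j$. After signing for all of them, its value at a complete instantiation $\mathbf v$ is $P(\mathbf v)\prod_i\sigma(\mathbf v_{\mathbf Z_i})$.*

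All lemmas are proved in the appendices. By Lemma 1, $Q$ is the expectation of $\sigma(\mathbf f)\sigma(\mathbf f_{\mathbf Y})$. Each step takes a constant number of passes, which gives the following.

**Theorem 1.** *On any circuit $S$ that is $\mathbf Y$-resolved and $\mathbf F$-resolved, Algorithm 1 computes $\mathrm{SDP}(\mathbf Y)$ with $O(|S|)$ arithmetic operations.*

Theorem 1 contains the result of Choi *et al.* [2017]. It also avoids their reference to *the* $\mathbf Y$-constrained ancestor of a node, which need not be unique when subcircuits are shared. For $\mathbf Y=\emptyset$, it drops the determinism and $\mathbf F$-firstness conditions of Wang *et al.* [2024] and weakens $\mathbf F$-determinism.

The gain can be exponential. Take the chain $D\to F_1\to\dots\to F_n$ with $F_1\in\mathbf Y$. The expression
$$\sum_{f_1}[F_1{=}f_1]\cdot\Pr(D,f_1)\cdot\Pr(F_2,\dots,F_n\mid f_1)$$
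gives a resolved circuit of size $O(n)$, whereas a constrained SDD generically has at least $2^n$ nodes.

## 5 Feature Selection using Shared Computation

### 5.1 General Circuits

Let $\mathcal Y$ be a family of feature sets that is closed under taking subsets, such as the affordable sets. Let $N=\sum_{\mathbf Y\in\mathcal Y}2^{|\mathbf Y|}$. We combine signing with two classical tools: the transform of Yates [1937] and the recovery of counts by subtraction [Moore and Lee, 1998].

**Algorithm 2** (E-SDP of all subsets in $\mathcal Y$)

1. Compute $g(\mathbf Y^+)$ and $h(\mathbf Y^+)$ for all $\mathbf Y\in\mathcal Y$.
2. Obtain $g$ and $h$ at all other instantiations of these sets from (2), in order of their number of negative values.
3. Evaluate (1) for each $\mathbf Y\in\mathcal Y$.

**Theorem 2.** *Algorithm 2 computes $\mathrm{SDP}(\mathbf Y)$ for all $\mathbf Y\in\mathcal Y$ with $O(N+C)$ arithmetic operations, where*

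- *(a) $C=2^n|S|$ for an arbitrary circuit $S$;*
- *(b) $C=|\mathcal Y|\,|S|$ if $S$ is $\mathbf F$-resolved;*
- *(c) $C=|S|+n2^n$ if $S$ is an $\mathbf F$-constrained SDD whose vtree is right-linear above the constrained node, as in FS-SDD.*

*Proof.* Both terms on the right of (2) instantiate sets in $\mathcal Y$ and have fewer negative values than the left side. Steps 2 and 3 therefore take $O(N)$ operations. It remains to implement Step 1.

For (a), two passes per $\mathbf f$ give $P(\mathbf f)$ and $P(d\,\mathbf f)$, and hence tables of $g(\mathbf f)$ and $h(\mathbf f)$. Apply the Yates transform to each table: for each feature in turn, add every entry with value $+1$ to the corresponding entry with value $-1$. After $O(n2^n)$ additions, the entry that is positive exactly on $\mathbf Y$ holds the value at $\mathbf Y^+$.

For (b), two passes over $S$ give $g(\mathbf Y^+)$. By Lemma 1, one pass over $S$ signed for $\mathbf F$ gives $h(\mathbf Y^+)$.

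For (c), compute $\alpha(d)$ and $\alpha(\top)$ once for all nodes. Each $\mathbf f$ reaches its constrained node in $n$ steps, which gives the tables used in (a). ∎

Suppose that at most $\kappa n$ features are affordable. Then selection takes time $O^*(\max\{2,\beta(\kappa)\}^n)$ on any circuit, and $O^*(\beta(\kappa)^n)$ on an $\mathbf F$-resolved one. If $|S|\ge2^n$ and $\kappa\le0.227$, case (c) evaluates *all* affordable subsets with $O(|S|\log|S|)$ operations.

### 5.2 Networks of Bounded Treewidth

Theorem 2(a) pays for every complete instantiation and for every affordable partial one. Bounded treewidth lets us avoid both costs. Throughout this subsection, the network comes with a jointree whose clusters have at most $W$ instantiations each, for a constant $W$.

We first find large groups of features that interact with the others through a bounded number of dimensions.

**Lemma 2.** *Given an integer $1\le\mu\le n/20$, one can find in polynomial time disjoint feature sets, called* pieces, *that have sizes in $[\mu,2\mu)$ and cover at least $3n/4$ features. For each piece $\mathbf I$, there are polynomial-time computable maps $u,v,u',v'$ into $\mathbb Q^{R}$, with $R=W^{20}$, such that*
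$$g(\mathbf{ab})=\langle u(\mathbf a),v(\mathbf b)\rangle,\qquad P(\mathbf{ab})=\langle u'(\mathbf a),v'(\mathbf b)\rangle$$
*for all partial instantiations $\mathbf a$ of $\mathbf F\setminus\mathbf I$ and $\mathbf b$ of $\mathbf I$.*

The next lemma is the point-location method of Dobkin and Lipton [1976].

**Lemma 3.** *Fix $R$. Given $H\ge2$ rational linear forms on $\mathbb R^R$, one can build a decision tree of size $H^{O(1)}$ and depth $O(\log H)$ that sends each point to a leaf labeled with the signs of all the forms there. Each test is the sign of a linear form of polynomial bit length. The construction takes time polynomial in $H$ and the bit length.*

Apply Lemma 3 to the $3^m$ forms $\langle\cdot,v(\mathbf b)\rangle$ of a piece of size $m$. The leaf $\tau(\mathbf a)$ reached by $u(\mathbf a)$ is found in polynomial time, and it determines $\sigma(\mathbf{ab})$ for every $\mathbf b$. There are only $2^{O(m)}$ leaves.

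Grouping instantiations by the classifier they induce is familiar from classifier compilation [Chan and Darwiche, 2003; Shih *et al.*, 2018; Zhang and Darwiche, 2026]. Here one group shares its classifiers for all subsets of the piece. This speeds up Step 1 of Algorithm 2.

**Lemma 4.** *For some $\varepsilon=\varepsilon(W)>0$, the values $h(\mathbf Y^+)$ for all $|\mathbf Y|\le n/4$ can be computed in time $O^*((2-\varepsilon)^n)$.*

Within a group the decisions are fixed, so Steps 2 and 3 act on the piece as one linear map. Fast matrix multiplication applies this map to many members of the group at once.

**Lemma 5.** *For each $\kappa\in(0,1]$ there is $\varepsilon=\varepsilon(W,\kappa)>0$ such that, given $h(\mathbf Y^+)$ for all $|\mathbf Y|\le\kappa n$, the E-SDPs of all these sets can be computed in time $O^*((\beta(\kappa)-\varepsilon)^n)$.*

**Theorem 3.** *For every $W$ and $\kappa\in(0,1]$ there is $\varepsilon>0$ such that the values $\mathrm{SDP}(\mathbf Y)$ for all $|\mathbf Y|\le\kappa n$ can be computed in total time*
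$$O^*\big((\max\{2,\beta(\kappa)\}-\varepsilon)^n\big).$$
*In particular, feature selection with arbitrary costs takes time $O^*((3-\varepsilon)^n)$.*

*Proof.* For $\kappa\le1/4$, combine Lemmas 4 and 5. Otherwise $\beta(\kappa)>2.08$, so we can afford to compute the input of Lemma 5 in time $O^*(2^n)$, by jointree inference and the Yates transform. ∎

## 6 Limits on General Circuits

It is open whether CNF formulas with $\nu$ variables and $M$ clauses of unbounded width can be decided in time $2^{(1-\varepsilon)\nu}M^{O(1)}$ [Cygan *et al.*, 2016]. Its fixed-width counterpart, the Strong Exponential Time Hypothesis, was reported refuted in 2026, and we do not use it. Those refutations leave the unbounded-width question open [MIT Hardness Group *et al.*, 2026; Kundu *et al.*, 2026].

Write an observation as a vector $y$ with entries in $\{-1,0,1\}$, where $0$ means unobserved. We want each entry to carry up to $\log3$ bits of a truth assignment. The obstacle is that, for independent uniform features, posteriors are multilinear in $y$, while the test for being observed is $y_i^2$. We remove the squares by guessing a few linear statistics of $y$.

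**Lemma 6.** *For every $\eta>0$ there are $\Delta$ and $\gamma>0$ such that, for all large $m$, one can construct in polynomial time a 0/1 matrix $A$ with $m$ columns and these properties:*

- *each column has exactly $\Delta$ ones;*
- *any set of at most $\gamma m$ columns is linearly independent;*
- *the row sums $r_i$ satisfy $\prod_i(2r_i+1)\le2^{\eta m}$.*

The next lemma is an affine form of a known fact about products of the coordinates of a linear code [Tohăneanu, 2010].

**Lemma 7.** *Suppose that any set of at most $r$ of the $m$ columns of $A$ is linearly independent. For every vector $c$ and polynomial $p$ of degree at most $r$, there is a multilinear polynomial of degree at most $r$ that agrees with $p$ wherever $Ay=c$. It can be computed in time polynomial in $\binom{m+r}{r}$ and the input length.*

Appendix C combines these lemmas into a reduction that matches Theorem 2.

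**Theorem 4.** *Fix a rational $\kappa\in(0,1]$ and $\varepsilon>0$, and consider feature selection when at most $\kappa n$ features are affordable. Suppose that it can be solved either*

- *(a) on $\mathbf F$-resolved circuits in time $O^*((\beta(\kappa)-\varepsilon)^n)$, or*
- *(b) on arbitrary circuits in time $O^*((2-\varepsilon)^n)$.*

*Then, for some $\varepsilon'>0$, CNF-SAT with unbounded clause width can be solved in time $2^{(1-\varepsilon')\nu}M^{O(1)}$.*

## 7 Conclusion

The E-SDP can be computed in linear time without constraining the order of variables, and all feature subsets can share one computation. This lowers the base for exact selection from $4$ to $3$, and to $2$ for small budgets. Bounded treewidth lowers it again at every budget. The further saving in Theorem 3 is small and uses exponential space, so its interest is theoretical. The best base for a given treewidth remains open.

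## A Soundness of Algorithm 1

*Proof of Lemma 1.* Consider the paths $\pi$ from the root to a leaf on $D$. Let $w_\pi(\mathbf v)$ be the product of the leaf value, the edge weights on $\pi$, and the weighted values of the off-path children of the product nodes on $\pi$.

If the scope of a node contains $D$, then so do the scopes of all its children when it is a sum, and of exactly one child when it is a product. Expanding these sums gives $P(\mathbf v)=\sum_\pi w_\pi(\mathbf v)$.

Let $\mathbf Z$ be one of the $\mathbf Z_i$, and let $\mathbf z=\mathbf v_{\mathbf Z}$. Scopes shrink along $\pi$ to $\{D\}$, so $\pi$ has exactly one $\mathbf Z$-exit, into some node $\alpha$. The off-path children of products do not contain $D$, so they contain no exits. Signing thus multiplies $w_\pi(\mathbf v)$ by the sign given to this exit. It suffices to show that this sign is $\sigma(\mathbf z)$ whenever $w_\pi(\mathbf v)>0$.

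In that case, every node on $\pi$ is positive at $\mathbf v$, and hence at $\mathbf z$. By Definition 2, the off-path children of the sums above $\alpha$ vanish at $\mathbf z$, and hence at $d\,\mathbf z$. The off-path children of products take the same positive value at $\mathbf z$ and at $d\,\mathbf z$. So there is $c>0$ with $P(\mathbf z)=c\,\alpha(\top)$ and $P(d\,\mathbf z)=c\,\alpha(d)$. Therefore $g(\mathbf z)=c\,(\alpha(d)-T\alpha(\top))$, as required. ∎

## B Proofs for Bounded Treewidth

*Proof of Lemma 2.* Root the jointree. By duplicating clusters, we may assume that each cluster has at most two children and that each feature is assigned to its own cluster, which contains it.

Repeatedly detach a lowest subtree with at least $\mu$ assigned features. It has at most $2(\mu-1)+1$ of them. This gives $t\le n/\mu$ subtrees and a remainder with fewer than $\mu$ features. At most $t$ edges are cut, so fewer than $t/10$ subtrees touch more than 20 cut edges. Discard those subtrees and the remainder. This loses at most $2\mu t/10+\mu\le n/4$ features. The feature sets of the other subtrees are the pieces.

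Both $P(\mathbf{ab})$ and $g(\mathbf{ab})$ equal $1/\Pr(\mathbf e)$ times a sum, over all variables, of a product of factors. The factors are the conditional probability tables, the indicators of $\mathbf e$, $\mathbf a$ and $\mathbf b$, and, for $g$, the factor $[D{=}d]-T$. Place each feature indicator in the cluster assigned to its feature. Place every other factor in a fixed cluster containing its variables.

A variable that occurs both inside and outside the subtree of a piece lies in the separator of one of its cut edges. These separators have at most $W^{20}$ joint instantiations. For each of them, the sum splits into an outer part depending only on $\mathbf a$ and an inner part depending only on $\mathbf b$. Jointree propagation computes both parts. ∎

*Proof of Lemma 3.* We use induction on $R$, the case $R=0$ being trivial. Write a point as $(x,s)$ with $s\in\mathbb R$. Each form that depends on $s$ can be written as $c_j(s-t_j(x))$ with $c_j\ne0$.

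Apply the induction hypothesis to the other forms and all differences $t_i-t_j$, at most $H^2$ forms in total. Each leaf then specifies the order of the $t_j(x)$, including ties. Leaves with inconsistent labels are never reached and can be dropped. Below every other leaf, attach a binary search for $s$ among the $t_j(x)$.

This determines all signs, multiplies the size by $O(H)$, and adds $O(\log H)$ to the depth. Bit lengths grow by a constant factor at each of the $R$ levels. ∎

In the next two proofs, take $\mu=\lfloor\delta n\rfloor$ for a constant $\delta\le1/20$ that is chosen last. Bounded $n$ is handled by enumeration. The constants in $2^{O(m)}$ do not depend on $\delta$.

*Proof of Lemma 4.* Consider a piece $\mathbf I$ of size $m$. Write $\sigma_\tau(\mathbf b)$ for the decision that leaf $\tau$ assigns to $\mathbf b$. For each leaf $\tau$ and each $\mathbf B\subseteq\mathbf I$, precompute
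$$w_{\tau,\mathbf B}=\sum_{\mathbf b}\sigma_\tau(\mathbf b)\,v'(\mathbf b),$$
summing over the complete instantiations of $\mathbf I$ that extend $\mathbf B^+$. This takes time $O^*(2^{O(m)})$. For a complete instantiation $\mathbf a$ of $\mathbf F\setminus\mathbf I$, the value
$$h(\mathbf a\,\mathbf B^+)=\langle u'(\mathbf a),w_{\tau(\mathbf a),\mathbf B}\rangle$$
can now be computed in polynomial time.

At most $2^{0.92m}$ sets $\mathbf B$ have $|\mathbf B|\le m/3$. For each of them, tabulate these values over $\mathbf a$ and apply the Yates transform. This gives $h(\mathbf Y^+)$ for every $\mathbf Y$ with $|\mathbf Y\cap\mathbf I|\le m/3$, in time $O^*(2^{n-0.08m})$.

Do this for every piece. The pieces are disjoint and cover at least $3n/4$ features. A set of size at most $n/4$ therefore contains at most a third of some piece, and its value is found. The total time is $O^*(2^{(1-0.08\delta)n}+2^{O(\delta n)})$, which proves the claim for small $\delta$. ∎

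*Proof of Lemma 5.* We use the theorem of Lotti and Romani [1983]: for every $\eta>0$ there is an integer $K$ such that an $s\times s$ matrix can be multiplied by an $s\times s^K$ matrix with $O(s^{K+1+\eta})$ arithmetic operations. The bound is attained by recursing on a fixed bilinear algorithm over $\mathbb Q$. Our entries have a common denominator of polynomial length, so bit lengths stay polynomial.

Let $k=\lfloor\kappa n\rfloor$, and let $\lambda$ attain the minimum that defines $\beta=\beta(\kappa)$. Choose $\eta>0$ with
$$\theta=2^\eta\,\frac{1+\lambda}{1+2\lambda}<1.$$
Fix one piece $\mathbf I$, of size $m$. For each partial instantiation $\mathbf a$ of $\mathbf F\setminus\mathbf I$ with $|\mathbf a|\le k$, form the vector
$$x_{\mathbf a}=\big(h(\mathbf a\,\mathbf B^+)\big)_{\mathbf B\subseteq\mathbf I,\ |\mathbf B|\le k-|\mathbf a|}.$$
Each entry is either given or obtained from earlier entries by one use of (2), applied to a feature outside $\mathbf I$. Since $\lambda\le1$, the total number $N'$ of entries satisfies
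$$N'\le\sum_{\mathbf a,\mathbf B}\lambda^{|\mathbf a|+|\mathbf B|-k}\le\lambda^{-k}(1+2\lambda)^{n-m}(1+\lambda)^m\le\beta^n\Big(\frac{1+\lambda}{1+2\lambda}\Big)^m.\tag{3}$$

For $\mathbf J\subseteq\mathbf I$ with $|\mathbf J|\le k-|\mathbf a|$, let
$$z_{\mathbf a}(\mathbf J)=\sum_{\mathbf b\text{ instantiating }\mathbf J}\sigma(\mathbf{ab})\,h(\mathbf{ab}).$$
By (1), $2\,\mathrm{SDP}(\mathbf Y)-1$ is the sum of $z_{\mathbf a}(\mathbf Y\cap\mathbf I)$ over the instantiations $\mathbf a$ of $\mathbf Y\setminus\mathbf I$. Once the $z_{\mathbf a}$ are known, $N'$ additions therefore finish the computation.

If $\mathbf b$ instantiates $\mathbf J$ and is positive exactly on $\mathbf J_0$, repeated use of (2) gives
$$h(\mathbf{ab})=\sum_{\mathbf J_0\subseteq\mathbf B\subseteq\mathbf J}(-1)^{|\mathbf B\setminus\mathbf J_0|}\,h(\mathbf a\,\mathbf B^+).$$
Thus $z_{\mathbf a}$ is the product of a square integer matrix with $x_{\mathbf a}$. This matrix has order $s\le2^m$ and depends only on the pair $(\tau(\mathbf a),|\mathbf a|)$. All these matrices can be built in time $O^*(2^{O(m)})$.

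Group the vectors $x_{\mathbf a}$ by that pair, and multiply them in batches of $s^K$ columns. A full batch costs $O(s^{1+\eta})\le O(2^{\eta m}s)$ per column. By (3), the full batches together cost $O(2^{\eta m}N')\le O(\beta^n\theta^m)$. Each group has at most one incomplete batch, and these cost $O^*(2^{O(m)})$ in total.

The running time is $O^*(\beta^n\theta^{\delta n}+2^{O(\delta n)})$. Since $\beta>1$ and $\theta<1$, a small $\delta$ proves the claim. ∎

## C Soundness of the Reduction

*Proof of Lemma 6.* We use the explicit lossless expanders of Capalbo *et al.* [2002]. For each small constant $\rho>0$, they give a 0/1 matrix with $m$ columns, $s=\Theta(\rho m)$ rows, and at most $\Delta$ ones per column, where $\Delta\le(1/\rho)^{O(1)}$. For some constant $\gamma>0$, every set $J$ of at most $\gamma m$ columns has ones in at least $\frac34\Delta|J|$ rows. Add ones until each column has exactly $\Delta$, which preserves this property.

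A nonempty such set $J$ contains $\Delta|J|$ ones in more than $\Delta|J|/2$ rows. Some row therefore has a single one within $J$, so $J$ cannot be the support of a linear dependency.

By the AM–GM inequality, $\prod_i(2r_i+1)\le(2\Delta m/s+1)^s=2^{O(\rho\log(1/\rho))m}$. Take $\rho$ small enough. ∎

*Proof of Lemma 7.* Define the *excess* of a monomial as its degree minus its number of distinct variables. Take a monomial with variable set $J$ that is divisible by $y_i^2$. The columns in $J$ are independent, so $Ay=c$ expresses $y_i$ as an affine function of the variables outside $J$. Substitute this function for one factor $y_i$. Every resulting monomial has degree at most $r$, and its excess is smaller by one.

In each round, do this for all monomials of positive excess and collect terms. After at most $r$ rounds, the polynomial is multilinear. Each round starts with at most $\binom{m+r}{r}$ monomials. With a common denominator, it adds to the coefficient length an amount polynomial in this number and the input length. ∎

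*Proof of Theorem 4.* For (b), let the features be the variables of the formula, and let $V(\mathbf f)$ count the violated clauses. Give $(d,\mathbf f)$ weight $1$ and $(\bar d,\mathbf f)$ weight $2V(\mathbf f)$. After normalization, this is a sum of at most $M+1$ products of leaves. With $T=1/2$, we have $\sigma(\mathbf f)=+1$ iff $V(\mathbf f)=0$. Make every feature unaffordable. The optimum $\mathrm{SDP}(\emptyset)$ and the easily computed decision $\sigma(\top)$ then determine $P(V=0)$, which is positive iff the formula is satisfiable.

For (a), we may assume that $\kappa\le2/3$, since $\beta$ is constant beyond that point. Write $\beta=\beta(\kappa)$, and decrease $\varepsilon$ if necessary so that $\beta-\varepsilon>1$. Fix a small $\eta>0$, and let $\nu$ be large.

**Encoding assignments.** When $\kappa b$ is an integer, $\binom b{\kappa b}2^{\kappa b}\ge\beta^b/(b+1)$. So we can choose constant integers $b,t$, with $\kappa b$ an integer, such that
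$$2^t\le\binom b{\kappa b}2^{\kappa b}\qquad\text{and}\qquad t\ge(1-\eta)\,b\log\beta.$$
Fix a map $\{-1,0,1\}^b\to\{0,1\}^t$ that is onto even when restricted to vectors with exactly $\kappa b$ nonzero entries. By interpolation, each output bit is a polynomial of degree at most $2b$.

Let $m=b\lceil\nu/t\rceil$ and $k=\kappa m$. Applying the map block by block decodes each $y\in\{-1,0,1\}^m$ into a truth assignment. Every assignment arises from some $y$ with exactly $k$ nonzero entries. Take $A$, $\Delta$ and $\gamma$ from Lemma 6.

**Shortening clauses.** Let $w=\lceil\gamma'\nu\rceil$ and $r=2bw$. Choose the constant $\gamma'>0$ so small that $r\le\gamma m$ and $\binom{m+r}r\le2^{\eta m}$. If $M+1>2^{\eta\gamma'\nu}$, exhaustive search is already polynomial in $M$.

Otherwise, apply the branching of Schuler [2005]. Take the first clause with more than $w$ literals. Either keep only its first $w$ literals, or set those literals to false and simplify. Then repeat. The second option is taken at most $\nu/w$ times on any branch, and the list of clauses at which it is taken determines the branch. We obtain at most $(M+1)^{\nu/w}\le2^{\eta\nu}$ formulas of width at most $w$. The input is satisfiable iff one of them is. Fix one of these formulas.

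**A multilinear test.** The number $V(y)$ of clauses violated by the decoding of $y$ is a polynomial of degree at most $r$. Enumerate the at most $2^{\eta m}$ integer vectors $c$ with $|c_i|\le r_i$. For each of them, let $\tilde V$ be the multilinear polynomial that Lemma 7 gives for $V$, and let
$$q(y)=\|Ay-c\|^2+\Delta\Big(k-\sum_iy_i^2\Big).$$
Each column of $A$ has $\Delta$ ones, so the squares cancel and $q$ is multilinear. Let $Z$ be one plus the sum of the absolute values of the coefficients of $\tilde V$, and put
$$G=\tfrac12-\tilde V-Zq.$$

Call $y\in\{-1,0,1\}^m$ *affordable* if it has at most $k$ nonzero entries. For such $y$, the value $q(y)$ is a nonnegative integer. It is zero iff $y$ has exactly $k$ nonzero entries and $Ay=c$.

If $q(y)\ge1$, then $G(y)<0$. In particular, $G(0)<0$. If $q(y)=0$, then $G(y)=\frac12-V(y)$. Hence the formula is satisfiable iff, for some $c$, an affordable $y$ has $G(y)>0$.

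**The selection instance.** Write $G=\sum_ja_j\chi_j$ with multilinear monomials $\chi_j$, and let $\Lambda=\sum_j|a_j|$. Take $m$ independent uniform features $x$, each of cost $1$. Independently of them, let at most $\eta m+1$ further features, each of cost $k+1$, spell the index $j$ with probability $|a_j|/\Lambda$. Set $D=\operatorname{sgn}(a_j)\chi_j(x)$, $d=+1$ and $T=1/2$. The budget is $k$, and there is no evidence.

The circuit first sums over $j$ and then over the value of $\chi_j(x)$. Each term multiplies indicators for $j$ and $D$ with a parity circuit of size $O(m)$ over $x$. Only these two levels of sums have $D$ in their scope, and the features determine both branches. The circuit is therefore $\mathbf F$-resolved.

Since the features determine $D$, we have $\sigma(\mathbf f)=D$ on the support of $P$. Let $y$ be an observation of unit-cost features. Unobserved features have mean zero, so $\mathbb E[D\mid y]=G(y)/\Lambda$. Thus $h(y)=2g(y)=P(y)G(y)/\Lambda$. For an affordable set $\mathbf Y$, Equation (1) and $\mathbb E\,G(y)=G(0)$ give
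$$\mathrm{SDP}(\mathbf Y)=\frac12+\frac{\mathbb E|G(y)|}{2\Lambda}=\frac12-\frac{G(0)}{2\Lambda}+\frac{\mathbb E\max\{G(y),0\}}{\Lambda}.$$
The optimum exceeds $\frac12-\frac{G(0)}{2\Lambda}$ iff some affordable $y$ has $G(y)>0$.

**Running time.** We create $2^{O(\eta\nu)}$ instances, each in time $2^{O(\eta\nu)}$. Each has
$$n\le(1+\eta)m+1\le(1+O(\eta))\,\nu/\log\beta$$
features, and an affordable set contains at most $k\le\kappa n$ of them. The assumed algorithm solves all the instances in time
$$2^{\left(\log(\beta-\varepsilon)/\log\beta+O(\eta)\right)\nu}.$$
The constant in $O(\eta)$ depends only on $\kappa$ and on the degree of that algorithm's polynomial factor. For small $\eta$, the coefficient of $\nu$ is less than one. ∎

## References

[Capalbo *et al.*, 2002] M. Capalbo, O. Reingold, S. Vadhan, and A. Wigderson. Randomness conductors and constant-degree lossless expanders. In *STOC*, 2002.

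[Chan and Darwiche, 2003] H. Chan and A. Darwiche. Reasoning about Bayesian network classifiers. In *UAI*, 2003.

[Chen *et al.*, 2014] S. Chen, A. Choi, and A. Darwiche. Algorithms and applications for the same-decision probability. *JAIR*, 49:601–633, 2014.

[Chen *et al.*, 2015] S. Chen, A. Choi, and A. Darwiche. Value of information based on decision robustness. In *AAAI*, 2015.

[Choi and Van den Broeck, 2018] Y. Choi and G. Van den Broeck. On robust trimming of Bayesian network classifiers. In *IJCAI*, 2018.

[Choi *et al.*, 2012] A. Choi, Y. Xue, and A. Darwiche. Same-decision probability: A confidence measure for threshold-based decisions. *IJAR*, 2012.

[Choi *et al.*, 2017] Y. Choi, A. Darwiche, and G. Van den Broeck. Optimal feature selection for decision robustness in Bayesian networks. In *IJCAI*, pages 1554–1560, 2017.

[Cygan *et al.*, 2016] M. Cygan et al. On problems as hard as CNF-SAT. *ACM Transactions on Algorithms*, 12(3), 2016.

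[Dobkin and Lipton, 1976] D. Dobkin and R. Lipton. Multidimensional searching problems. *SIAM Journal on Computing*, 5(2), 1976.

[Kiesel *et al.*, 2022] R. Kiesel, P. Totis, and A. Kimmig. Efficient knowledge compilation beyond weighted model counting. *Theory and Practice of Logic Programming*, 22(4), 2022.

[Krause and Guestrin, 2009] A. Krause and C. Guestrin. Optimal value of information in graphical models. *JAIR*, 35:557–591, 2009.

[Kundu *et al.*, 2026] M. Kundu, F. Panolan, S. Saurabh, J. Xue, and M. Zehavi. After ETH: Foundations of subexponential parameterized algorithms. arXiv:2612.03668, 2026.

[Lotti and Romani, 1983] G. Lotti and F. Romani. On the asymptotic complexity of rectangular matrix multiplication. *Theoretical Computer Science*, 23, 1983.

[MIT Hardness Group *et al.*, 2026] MIT Hardness Group, J. Brunner, E. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, and J. Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.

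[Moore and Lee, 1998] A. Moore and M. S. Lee. Cached sufficient statistics for efficient machine learning with large datasets. *JAIR*, 8, 1998.

[Oztok *et al.*, 2016] U. Oztok, A. Choi, and A. Darwiche. Solving PP$^{\mathrm{PP}}$-complete problems using knowledge compilation. In *KR*, 2016.

[Schuler, 2005] R. Schuler. An algorithm for the satisfiability problem of formulas in conjunctive normal form. *Journal of Algorithms*, 54(1), 2005.

[Shih *et al.*, 2018] A. Shih, A. Choi, and A. Darwiche. A symbolic approach to explaining Bayesian network classifiers. In *IJCAI*, 2018.

[Tohăneanu, 2010] Ş. Tohăneanu. On the De Boer–Pellikaan method for computing minimum distance. *Journal of Symbolic Computation*, 45, 2010.

[Wang and Kwiatkowska, 2023] B. Wang and M. Kwiatkowska. Compositional probabilistic and causal inference using tractable circuit models. In *AISTATS*, 2023.

[Wang *et al.*, 2024] B. Wang, D. Mauá, G. Van den Broeck, and Y. Choi. A compositional atlas for algebraic circuits. In *NeurIPS*, 2024.

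[Yates, 1937] F. Yates. *The Design and Analysis of Factorial Experiments*. Imperial Bureau of Soil Science, 1937.

[Zhang and Darwiche, 2026] Y. Zhang and A. Darwiche. Scaling the explanation of multi-class Bayesian network classifiers. arXiv:2603.14594, 2026.
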